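\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\topic}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{$\nu$-SVM via Vertex and Halfspace Queries:\\
Reduced Polytopes Are Easier than Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\nu$-SVM when the data can be reached only through an oracle.
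Gilbert's algorithm computes a $(1-\e)$-approximation from $O(1/(\e\beta))$
extreme vertices of the two reduced polytopes, where $\beta$ is their squared
distance. For ordinary convex hulls in high dimension this is optimal. We show
that reduced polytopes are polynomially easier, although they may have
exponentially many vertices. In the usual regime $\nu=O(1/n)$, we give a
deterministic algorithm that makes $O((\e\beta)^{-1/2})$ queries to Gilbert's
oracle. With the oracle of cutting-plane SVM solvers, which counts and sums the
points in a halfspace, we go below the exponent $1/2$ of accelerated smoothing:
$\tilde O((\e\beta)^{-5/12})$ queries suffice. Neither bound depends on the
number of points $n$ or on the dimension. We also prove that every randomized
algorithm needs $\Omega((\e\beta)^{-1/3})$ queries, even with both oracles.
\end{abstract}

\section{Introduction}

Training a Support Vector Machine (SVM) amounts to finding the distance between
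two polytopes. For hard-margin SVM, they are the convex hulls of the two classes.
For $\nu$-SVM~\cite{SSWB}, they are the \emph{reduced polytopes}, in which no
point may have weight above $\nu$~\cite{BB,CB}. In practice $\kappa=\nu n$ is a
constant, where $n$ is the number of points. The parameter that a user passes to
LIBSVM is $2/\kappa$.

Many SVM solvers never look at individual points. Gilbert's
algorithm~\cite{Gilbert,GJ} only asks for the extreme vertex of a polytope in a
given direction. Cutting-plane solvers~\cite{Joachims,TVSL} only ask for a
subgradient of the hinge loss, which is a sum over the points in a halfspace.
With either oracle, the best dimension-free bound that we know for a
$(1-\e)$-approximation is $O(1/(\e\beta))$ queries. Here the points lie in the
unit ball of $\R^d$ and $\beta$ is the squared distance between the polytopes.
For vertex queries to ordinary convex hulls, the classical lower bound for
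nonsmooth optimization~\cite{NY} shows that this is optimal.

Jin, Huang and Li~\cite{JHL} solve $\nu$-SVM in
$\tilde O(nd+n\sqrt{d/(\e\beta)})$ time. They point to the exponential number of
vertices as the difficulty in working with reduced polytopes. They avoid it by
keeping one weight per point and smoothing these weights with an entropy term.

We ask whether the reduced polytopes are really an obstacle. How many queries
does $\nu$-SVM need if, like Gilbert's algorithm, we see only their vertices?
It turns out that reducing the hulls makes the problem easier.

\subsection{Our Contributions}
Our results are the following.\footnote{$\tilde O$ hides powers of
$\log(2+\kappa/(\e\beta))$. It hides no other dependence on $n$ and none on $d$.}
\begin{enumerate}
\item \topic{Vertex Oracle} We give a deterministic algorithm that makes
$O(\sqrt{\kappa/(\e\beta)})$ queries to Gilbert's oracle
(Theorem~\ref{thm:vertex}). For constant $\kappa$ this is a quadratic improvement.
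The reason is that a reduced polytope lies in an ellipsoid whose squared
semiaxes sum to $O(\kappa)$. The algorithm does not need to know this ellipsoid.

\item \topic{Halfspace Oracle} Our main result is a randomized algorithm that
makes $\tilde O((\kappa^2/(\e\beta))^{5/12})$ halfspace queries
(Theorem~\ref{thm:half}). A deterministic version has exponent $7/16$. Thus
subgradients of the \emph{nonsmooth} hinge loss give a better exponent than the
$1/2$ of Nesterov's smoothing method~\cite{Nesterov}. The ellipsoid alone cannot
explain this (Remark~\ref{rem:vertex}). We combine it with a smoothing that is
assembled from parallel halfspaces and is rarely recomputed.

\item \topic{Lower Bound} For $\kappa=4$, every randomized algorithm with both
oracles needs $\Omega((\e\beta)^{-1/3})$ queries (Theorem~\ref{thm:lower}).
\end{enumerate}
The bounds do not match. The optimal exponent lies in $[1/3,1/2]$ for vertex
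queries and in $[1/3,5/12]$ for halfspace queries. We count queries only. Our
algorithms solve a convex program between queries, and we claim no improvement
of the running time in~\cite{JHL}.

\subsection{Other Related Work}
The vertex oracle of a reduced polytope was used by Bern and Eppstein~\cite{BE}
within the ellipsoid method, and later in Gilbert-type
algorithms~\cite{MT,MLVW}. Methods such as that of inscribed
ellipsoids~\cite{TKE} need $\tilde O(d)$ queries, which is better in low
dimension. Zhang, Saha and Vishwanathan~\cite{ZSV} proved $\Omega(1/\e)$ lower
bounds for cutting-plane training with the hinge loss. These concern particular
solvers, and not all algorithms with the same oracle.

A stronger oracle multiplies the data matrix or its transpose by any vector.
With it, Karmarkar, O'Carroll and Sidford~\cite{KOS} separate data of margin
$\gamma$ with $\tilde O(\gamma^{-2/3})$ queries; see~\cite{KS,WF} for lower
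bounds. Such an algorithm sees all $n$ scores and chooses all $n$ weights.
Our oracles allow neither.

We build on several known ideas. The program in Section~\ref{sec:vertex} is a
regularized version of the inscribed ellipsoid program~\cite{TKE}, and
Lemma~\ref{lm:progress}(b) is the analogue of the volume decrease in that method.
Programs of the same form occur in confidence-weighted learning~\cite{CDP}.
Log-determinants replace the dimension in the analysis of the second-order
perceptron~\cite{CCG}. Section~\ref{sec:half} uses the game view of
acceleration~\cite{WA}, and it reuses a gradient inside a small ball as in ball
acceleration~\cite{CJJ}. The lower bound adapts the random matrix argument of
Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW}.

\section{Formulate $\nu$-SVM as an Oracle Problem}
\label{sec:form}
In this section we define the oracles and reduce $\nu$-SVM to a local problem.
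The proofs are in Appendix~\ref{apd:form}. All vector norms are Euclidean, and
$t_+=\max\{t,0\}$.

\begin{definition}[$\nu$-SVM]
Let $x_1,\dots,x_n$ lie in the unit ball of $\R^d$ and be split into classes
$\calP$ and $\calQ$. Let $1/\min\{|\calP|,|\calQ|\}\le\nu\le1$ and $\kappa=\nu n$.
The reduced polytope of $\calP$ is
\[
\calP_\nu=\Big\{\sum_{x_i\in\calP}\eta_ix_i:\ \sum_i\eta_i=1,\ 0\le\eta_i\le\nu\Big\},
\]
and $\calQ_\nu$ is defined in the same way. Let $\calK=\calP_\nu-\calQ_\nu$.
Assume that its distance $\Delta$ from the origin is positive, and let
$\beta=\Delta^2$. The margin of $w$ is $\mar(w)=\min_{g\in\calK}w\T g$.
A $(1-\e)$-approximation is a vector $w$ with $\|w\|\le1$ and
$\mar(w)\ge(1-\e)\Delta$.
\end{definition}

Write the point of $\calK$ nearest to the origin as $\Delta w^*$. Then $w^*$
maximizes the margin over the unit ball, and $\mar(w^*)=\Delta$.

\begin{definition}[Oracles]
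Given $w$, the \emph{vertex oracle} returns a point of $\calK$ that minimizes
$w\T g$. Given a class, $w$ and $\theta$, the \emph{halfspace oracle} returns the
number and the sum of the points of that class with $w\T x\ge\theta$.
\end{definition}

Our algorithms know $n$, $\nu$ and $\e\in(0,1/2]$, but not $\beta$. If a
halfspace contains $j\ge1$ points of $\calP$, their mean is a vertex of
$\calP_{1/j}$. So the second oracle also reports vertices of reduced polytopes,
but it lets the cap vary.

\begin{definition}[Refinement]
We are given $0<\delta\le R\le1$ and $w_0$ with $\|w_0\|\le1$ and
$\|w_0-w^*\|\le R$. The task is to find $w$ with $\|w\|\le1$ and a number $\ell$
with $\Delta-\delta\le\ell\le\mar(w)$.
\end{definition}

\begin{lemma}
\label{lm:restart}
A $(1-\e)$-approximation can be computed by a sequence of refinements with
$R\ge\sqrt\e$ such that, for every fixed $a>0$, the sum of $(R/\delta)^a$ over the
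sequence is $O((\e\beta)^{-a/2})$.
\end{lemma}

We use two properties of reduced polytopes. The first is the ellipsoid mentioned
in the introduction.

\begin{lemma}
\label{lm:ellipsoid}
Let $\Sigma=2\nu\sum_ix_ix_i\T$. Then $\tr\Sigma\le2\kappa$, and
$gg\T\preceq\Sigma$ for every $g\in\calK$.
\end{lemma}

The second is the standard hinge form of the margin. Define
\[
\Gamma(w,\rho_1,\rho_2)=\rho_1+\rho_2-\nu\sum_{x\in\calP}(\rho_1-w\T x)_+
-\nu\sum_{x\in\calQ}(\rho_2+w\T x)_+ .
\]
The primal objective of $\nu$-SVM in~\cite{JHL} equals
$\frac12\|w\|^2-\frac12\Gamma(w,\rho+b,\rho-b)$. Two halfspace queries give its
value and a subgradient.

\begin{lemma}
\label{lm:hinge}
We have $\mar(w)=\max_{\rho_1,\rho_2}\Gamma(w,\rho_1,\rho_2)$. The maximum is
attained at the $\lceil1/\nu\rceil$-th smallest value $\rho_1(w)$ of $w\T x$ on
$\calP$ and the $\lceil1/\nu\rceil$-th smallest value $\rho_2(w)$ of $-w\T x$ on
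$\calQ$. Both are $1$-Lipschitz functions of $w$.
\end{lemma}

\section{An Algorithm for the Vertex Oracle}
\label{sec:vertex}
Both of our algorithms choose their next point by the same rule. We describe the
rule first and then apply it to the vertex oracle.

\topic{The Center} Fix a closed convex set $\calZ\subseteq\R^D$, a point $z_0$ and
a number $\sigma>0$. A \emph{cut} is a pair $(g_j,z_j)$ with $g_j\ne0$. Given a
list of cuts, we solve the following program over points $z$ and invertible
$D\times D$ matrices $E$.
\begin{equation}
\label{eq:center}
\begin{array}{ll}
\min&\Psi(z,E)=\dfrac{\|z-z_0\|^2}{2\sigma^2}+\dfrac{\|E\|_F^2-D}{2}-\ln|\det E|\\[2ex]
\text{s.t.}&z\in\calZ,\qquad \ip{g_j}{z-z_j}+\sigma\|E\T g_j\|\le0,\quad\forall j.
\end{array}
\end{equation}
The constraints say that the ellipsoid $\{z+\sigma Ex:\|x\|\le1\}$ lies on the
correct side of every cut. The program depends on $E$ only through $EE\T$, and it
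is convex on $E\succ0$. We have $\Psi\ge0$, and $\Psi$ has compact sublevel sets.
So the minimum is attained whenever the program is feasible. We call the optimal
$z$ the \emph{center} and the optimal value the \emph{potential}.

The next lemma shows that the potential pays for the movement of the center and
for every cut through it. The lemma after it bounds the potential without
reference to $D$. Both are proved in Appendix~\ref{apd:center}.

\begin{lemma}
\label{lm:progress}
Let $(z,E)$ be optimal and $(z',E')$ be feasible for the same list of cuts.
\begin{enumerate}
\item[(a)] $\Psi(z',E')-\Psi(z,E)\ge\|z'-z\|^2/(4\sigma^2)$.
\item[(b)] If $(z',E')$ also satisfies the constraint of a cut $(g,z)$, then
$\Psi(z',E')-\Psi(z,E)\ge\ln(9/8)>1/9$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lm:budget}
Let $z^*\in\calZ$ with $\|z^*-z_0\|\le1$, and let $S\succeq0$. Suppose that every
cut has a number $s_j>0$ with $\ip{g_j}{z_j-z^*}\ge s_j$ and
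$g_jg_j\T\preceq s_j^2S$. Then~\eqref{eq:center} is feasible, and the potential
is at most
\[
\frac1{2\sigma^2}+\frac12\ln\det(I+\sigma^2S).
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Refinement with the Vertex Oracle}
\label{alg:vertex}
\begin{algorithmic}[1]
\STATE $\gamma\leftarrow\delta/R$, \ $\sigma^2\leftarrow\gamma/\sqrt{2\kappa}$, \
$z_0\leftarrow w_0/R$, \ $\calZ\leftarrow\{z:\|z\|\le1/R\}$
\FOR{$\lceil13\sqrt\kappa/\gamma\rceil$ rounds, stopping if~\eqref{eq:center} is infeasible}
\STATE $z\leftarrow$ the center
\STATE Query $w=Rz$, receive $g$, and add the cut $(-g,z)$
\ENDFOR
\RETURN the queried $w$ of largest margin, and $\ell=\mar(w)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:vertex}
A deterministic algorithm computes a $(1-\e)$-approximation for $\nu$-SVM with
$O(\sqrt{\kappa/(\e\beta)})$ vertex queries.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:restart}, it is enough to show that Algorithm~\ref{alg:vertex}
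is correct. Suppose that every queried $w$ has $\mar(w)<\Delta-\delta$. With
$z^*=w^*/R$, every cut satisfies
$\ip{-g}{z-z^*}=(g\T w^*-\mar(w))/R>\gamma$. By Lemma~\ref{lm:ellipsoid}, we may
apply Lemma~\ref{lm:budget} with $s_j=\gamma$ and $S=\Sigma/\gamma^2$. Hence the
program stays feasible. Since $\ln\det(I+\sigma^2S)\le\sigma^2\tr S$, the
potential is at most
$1/(2\sigma^2)+\sigma^2\kappa/\gamma^2=\sqrt{2\kappa}/\gamma$.
By Lemma~\ref{lm:progress}(b), the number of rounds is at most
$9\sqrt{2\kappa}/\gamma<13\sqrt\kappa/\gamma$, a contradiction.
\end{proof}

\begin{remark}
\label{rem:vertex}
The proof applies to any compact convex set that avoids the origin and satisfies
Lemma~\ref{lm:ellipsoid}. In particular it applies to the convex hull of the
oracle's answers, on which the algorithm would run identically. This hull
therefore contains a point of norm at most $\Delta/(1-\e)$, so we also obtain an
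approximate nearest point.

For general sets of this kind the exponent $1/2$ is optimal. The simplex spanned
by $N$ unknown orthogonal vectors of length $1/\sqrt N$ lies in an ellipsoid with
$\tr\Sigma=1$ and has $\Delta=1/N$. In high dimension, separating it from the
origin takes $\Omega(N)$ vertex queries~\cite{NY}.
\end{remark}

\section{A Faster Algorithm for the Halfspace Oracle}
\label{sec:half}
In this section we exploit the hinge form. After rescaling, a refinement becomes
a problem of the following type (see Appendix~\ref{apd:main}):
\begin{equation}
\label{eq:f}
\min_{z\in\calZ}\ f(z)=\ip cz+\avg\big[u(z)_+\big],\qquad u_i(z)=\ip{a_i}{z}.
\end{equation}
Here $\avg$ is the mean over $i\in[n]$, and operations on vectors in $\R^n$ are
entrywise. The vector $c$ is known, the $a_i$ are unknown, and all have norm at
most $1$. The set $\calZ$ is closed and convex and contains $z_0$. Every
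$z\in\calZ$ has $\|z-z_0\|\le1$ and $\|z\|\le M$, where $M\ge1$. A query
$(x,\theta)$ returns $\frac1n\sum_{i:\,u_i(x)\ge\theta}a_i$.

We first assume that a target value $v\ge\min_\calZ f$ is given. For $y\in\R^n$,
let
\[
g(y)=c+\frac1n\sum_iy_ia_i,\qquad L(y,z)=\ip{g(y)}{z}-v.
\]
If $y\in[0,1]^n$, then $L(y,z)\le f(z)-v$. So a minimizer $z^*$ satisfies
\begin{equation}
\label{eq:valid}
\ip{g(y)}{z-z^*}\ge L(y,z)\qquad\text{for all $z$ and all }y\in[0,1]^n.
\end{equation}

\topic{Parameters} For an integer $k$ larger than an absolute constant
$k_0\ge8$, we set
\[
\gamma=k^{-6},\quad J=k^4,\quad \Theta=J\gamma=k^{-2},\quad
\sigma^2=k^{-5},\quad\lambda=\ln(M/\gamma).
\]
The final error will be $10\gamma$. Let $\psi(t)=1/(1+e^{-t})$ for
$|t|\le\lambda$, and extend $\psi$ continuously by constants outside this
interval. For $\vartheta\in[0,1)$, let
$\psi_\vartheta(t)=\psi(\lfloor t-\vartheta\rfloor+\vartheta)$.

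\topic{Update Rules} Algorithm~\ref{alg:half} accepts $J$ centers and returns
their mean. Let $X$ be the sum of the centers accepted so far. We would like to
accept $z$ when $L(y^+,z)=O(\gamma)$ for the smooth weights
\begin{equation}
\label{eq:yplus}
y^+=\psi\big(u(X+z)/\Theta\big),
\end{equation}
and to add a cut otherwise. The oracle cannot evaluate $g(y^+)$. It can only
evaluate a staircase approximation of $\psi$, at one query per step. Three
devices keep this affordable.

First, ordinary subgradient cuts enforce $f(z)\le v+k\gamma$. At such a point a
staircase $\hat y$ with step length $1/k$ is accurate enough. Cuts are never
discarded, so as in Section~\ref{sec:vertex} this takes about $1/(k\gamma)$
rounds \emph{over the whole run}.

Second, we compute $\hat y$ at an \emph{anchor} $\tilde z$, and keep it until we
accept a point or the center moves by about $\Theta$. By
Lemma~\ref{lm:progress}(a), there are about $J+\Theta^{-2}\approx\gamma^{-2/3}$
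anchors. Each costs about $k$ queries. Our choice of $k$ balances $k\gamma^{-2/3}$
against $1/(k\gamma)$.

Third, we must detect when $\hat y$ is out of date. This can happen only through
the points with $|u_i(z)|\ge\Theta/k$. We find their contribution by stretching
$u(z)$ by the factor $k$ and using a coarse staircase with a random offset. The
resulting correction $h$ is small in mean square. Hence the cuts that it produces
are close to the span of the few vectors $g(\hat y)$, and they add little to the
determinant in Lemma~\ref{lm:budget}.

\begin{algorithm}[ht]
\caption{Hinge Minimization with the Halfspace Oracle}
\label{alg:half}
\begin{algorithmic}[1]
\STATE $X\leftarrow0$; there are no cuts and there is no anchor
\WHILE{fewer than $J$ points have been accepted}
\STATE $z\leftarrow$ the center of~\eqref{eq:center}
\IF{$f(z)-v>k\gamma$}
\STATE Add the \emph{coarse cut} $(g(y),z)$, where $y_i=\mathbf 1[u_i(z)\ge0]$
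\ELSE
\IF{there is no anchor or $\|z-\tilde z\|>\Theta/360$}
\STATE $\tilde z\leftarrow z$, \ $p\leftarrow u(X+\tilde z)/\Theta$, \
$\hat y\leftarrow\psi(\lfloor kp\rfloor/k)$, \ $h\leftarrow0$
\ELSE
\STATE Draw $\vartheta\in[0,1)$ uniformly at random
\STATE $h\leftarrow\frac13\big(\psi_\vartheta(p+k\,u(z)/\Theta)-\psi_\vartheta(p)\big)$
\ENDIF
\STATE $\Lambda\leftarrow\max\{0,-L(\hat y,z)\}$
\IF{$L(\hat y+h,z)>\gamma+\Lambda$}
\STATE Add the \emph{fine cut} $(g(\hat y+h),z)$
\ELSE
\STATE Accept $z$, set $X\leftarrow X+z$, and drop the anchor
\ENDIF
\ENDIF
\ENDWHILE
\RETURN $\bar z=X/J$
\end{algorithmic}
\end{algorithm}

\topic{Queries} The vectors $p,\hat y,h\in\R^n$ are never formed. We have
\[
\hat y_i=\psi(-\lambda)+\sum_{t\in\mathbb Z/k}
\big(\psi(t)-\psi(t-1/k)\big)\mathbf 1[p_i\ge t],
\]
and $O(k\lambda)$ of the coefficients are nonzero. So $g(\hat y)$ costs
$O(k\lambda)$ queries, once per anchor. The vector $p+k\,u(z)/\Theta$ equals
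$u(x)$ for a known $x$, so in the same way $\frac1n\sum_ih_ia_i$ costs
$O(\lambda)$ queries. The value $f(z)$ and the coarse cut cost one query.

\topic{Analysis} The following three lemmas are proved in
Appendix~\ref{apd:half}. Let $\omega_i=\min\{\hat y_i,1-\hat y_i\}$.

\begin{lemma}
\label{lm:h}
In a round that draws $\vartheta$, write $u=u(z)$. Then
\begin{enumerate}
\item[(a)] $\hat y+h\in[0,1]^n$, and $h_iu_i\ge0$ for all $i$;
\item[(b)] $\avg\big[\omega|u|\,\mathbf 1[|u|\ge\Theta/k]\big]\le45\avg[hu]+21\gamma$;
\item[(c)] $\Exp_\vartheta\avg[h^2]\le k^{10}(\gamma+\Lambda)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lm:correct}
If Algorithm~\ref{alg:half} returns $\bar z$, then $\bar z\in\calZ$ and
$f(\bar z)\le v+10\gamma$. This holds for every value of $v$.
\end{lemma}

\begin{lemma}
\label{lm:count}
If $v\ge\min_\calZ f$, then with probability at least $3/4$,
Algorithm~\ref{alg:half} returns after
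$O(k^5\lambda)=O(\gamma^{-5/6}\ln(M/\gamma))$ queries.
\end{lemma}

A bisection on $v$ and Lemma~\ref{lm:restart} now give our main theorem. The
details are in Appendix~\ref{apd:main}.

\begin{theorem}
\label{thm:half}
With probability at least $2/3$, a randomized algorithm computes a
$(1-\e)$-approximation for $\nu$-SVM with
$\tilde O((\kappa^2/(\e\beta))^{5/12})$ halfspace queries. A deterministic
algorithm does so with $\tilde O((\kappa^2/(\e\beta))^{7/16})$ halfspace queries.
\end{theorem}

\section{Lower Bound}
Finally, we show that the dependence on $1/(\e\beta)$ must remain polynomial. In
the hard instance, one reduced polytope is close to the image of a ball under a
Gaussian matrix. An algorithm has to detect whether this body is unusually thin
in some direction. The proof is in Appendix~\ref{apd:lower}.

\begin{theorem}
\label{thm:lower}
Let $\e,\beta_0\in(0,1/4]$ with $\e\beta_0$ sufficiently small. Suppose that a
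randomized algorithm makes at most $N$ vertex and halfspace queries, and returns
a $(1-\e)$-approximation with probability at least $2/3$ on every instance with
$\kappa=4$ and $\beta\ge\beta_0$. Then $N=\Omega((\e\beta_0)^{-1/3})$. This holds
already for $d=O((\e\beta_0)^{-1/3})$ and $n=O(d^2)$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{ABI} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel
algorithm for the maximal independent set problem. \emph{J. Algorithms}, 1986.
\bibitem{BB} K. Bennett and E. Bredensteiner. Duality and geometry in SVM
classifiers. \emph{ICML}, 2000.
\bibitem{BE} M. Bern and D. Eppstein. Optimization over zonotopes and training
support vector machines. \emph{WADS}, 2001.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The
gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{CJJ} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford
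and K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order
perceptron algorithm. \emph{SIAM J. Comput.}, 2005.
\bibitem{CDP} K. Crammer, M. Dredze and F. Pereira. Exact convex
confidence-weighted learning. \emph{NIPS}, 2008.
\bibitem{CB} D. Crisp and C. Burges. A geometric interpretation of $\nu$-SVM
classifiers. \emph{NIPS}, 1999.
\bibitem{Edelman} A. Edelman. Eigenvalues and condition numbers of random
matrices. \emph{SIAM J. Matrix Anal. Appl.}, 1988.
\bibitem{GJ} B. G\"artner and M. Jaggi. Coresets for polytope distance.
\emph{SoCG}, 2009.
\bibitem{Gilbert} E. Gilbert. An iterative procedure for computing the minimum of
a quadratic form on a convex set. \emph{SIAM J. Control}, 1966.
\bibitem{JHL} Y. Jin, L. Huang and J. Li. SVM via saddle point optimization: new
bounds and distributed algorithms. arXiv:1705.07252, 2017.
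\bibitem{Joachims} T. Joachims. Training linear SVMs in linear time. \emph{KDD},
2006.
\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with
near-optimal matvec complexity. Preprint, 2026.
\bibitem{KS} G. Kornowski and O. Shamir. The oracle complexity of simplex-based
matrix games: linear separability and Nash equilibria. \emph{COLT}, 2025.
\bibitem{MT} M. Mavroforakis and S. Theodoridis. A geometric approach to support
vector machine (SVM) classification. \emph{IEEE Trans. Neural Networks}, 2006.
\bibitem{MLVW} V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds
for approximate Carath\'eodory and beyond. arXiv:1512.08602, 2015.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Y. Nesterov. Smooth minimization of non-smooth functions.
\emph{Math. Program.}, 2005.
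\bibitem{SSWB} B. Sch\"olkopf, A. Smola, R. Williamson and P. Bartlett. New
support vector algorithms. \emph{Neural Computation}, 2000.
\bibitem{TKE} S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed
ellipsoids. \emph{Soviet Math. Dokl.}, 1988.
\bibitem{TVSL} C. H. Teo, S. V. N. Vishwanathan, A. Smola and Q. Le. Bundle
methods for regularized risk minimization. \emph{JMLR}, 2010.
\bibitem{WA} J.-K. Wang and J. Abernethy. Acceleration through optimistic
no-regret dynamics. \emph{NeurIPS}, 2018.
\bibitem{WF} W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based
matrix games. arXiv:2610.02095, 2026.
\bibitem{ZSV} X. Zhang, A. Saha and S. V. N. Vishwanathan. Lower bounds on rate
of convergence of cutting plane methods. \emph{NIPS}, 2010.
\end{thebibliography}

\appendix

\section{Missing Proofs in Sections~\ref{sec:form} and~\ref{sec:vertex}}

\subsection{The Formulation}
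\label{apd:form}

\begin{proof}[Proof of Lemma~\ref{lm:restart}]
First refine with $w_0=0$, $R=1$ and $\delta=1,\frac12,\frac14,\dots$ until
$\ell\ge\delta$. This happens at the latest when $\delta\le\Delta/2$. Since
$\Delta\le2$, every $\delta$ used exceeds $\Delta/4$. The last value $\ell_0$
satisfies $\ell_0\le\Delta\le\ell_0+\delta\le2\ell_0$. So we have a
$\frac12$-approximation.

Suppose that $w_0$ is a $(1-\e')$-approximation with $\e<\e'\le1/2$. Since
$\Delta w^*\in\calK$, we have $\Delta w_0\T w^*\ge\mar(w_0)\ge(1-\e')\Delta$.
Hence $\|w_0-w^*\|^2\le2\e'$. A refinement with $R=\sqrt{2\e'}$ and
$\delta=\e'\ell_0/2$ gives a $(1-\e'/2)$-approximation, and it has
$R/\delta\le6/\sqrt{\e'\beta}$. We repeat this step until the error is at most
$\e$. In both stages the ratios $R/\delta$ grow geometrically.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ellipsoid}]
Every $g\in\calK$ equals $\sum_i\alpha_ix_i$ with $|\alpha_i|\le\nu$ and
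$\sum_i|\alpha_i|=2$. Thus $\sum_i\alpha_i^2\le2\nu$, and
$(w\T g)^2\le2\nu\sum_i(w\T x_i)^2$ for all $w$. The trace bound follows from
$\|x_i\|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:hinge}]
For numbers $t_i$, feasible weights $\eta$ and any $\rho$,
\[
\sum_i\eta_it_i=\rho-\sum_i\eta_i(\rho-t_i)\ge\rho-\nu\sum_i(\rho-t_i)_+ .
\]
Equality holds if $\rho$ is the $\lceil1/\nu\rceil$-th smallest $t_i$ and $\eta$
fills the smallest $t_i$ first. Apply this to each class. An order statistic of
$1$-Lipschitz functions is $1$-Lipschitz.
\end{proof}

\subsection{The Center}
\label{apd:center}

\begin{proof}[Proof of Lemma~\ref{lm:progress}]
Multiplying $E'$ on the right by an orthogonal matrix changes nothing. By the
polar decomposition, we may assume that $E'=EW$ with $W$ symmetric and positive
definite. Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $W$. Write $\Psi,\Psi'$
for the two objective values, $e=z'-z$, and $\bar z=(z+z')/2$.

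The pair $(\bar z,E(I+W)/2)$ is feasible, so
\[
\Psi\le\Psi\Big(\bar z,E\frac{I+W}2\Big)\le\frac{\Psi+\Psi'}2
-\frac{\|e\|^2}{8\sigma^2}-\sum_i\ln\frac{1+\mu_i}{2\sqrt{\mu_i}} .
\]
Every term of the last sum is nonnegative, which proves (a). If some
$\mu_i\le1/2$, then $(1+\mu_i)^2/(4\mu_i)\ge9/8$ and (b) follows as well.

Now assume that $W\succeq I/2$. Choose $\bar E$ with
$\bar E\bar E\T=EWE\T+ee\T/(4\sigma^2)$. For a cut in the list, let
$s=\ip{g_j}{z_j-z}\ge0$ and $s'=\ip{g_j}{z_j-z'}\ge0$. By Cauchy--Schwarz,
\[
\sigma^2\|\bar E\T g_j\|^2\le\sigma^2\|E\T g_j\|\,\|WE\T g_j\|+\frac{(s-s')^2}4
\le ss'+\frac{(s-s')^2}4=\Big(\frac{s+s'}2\Big)^2 .
\]
So $(\bar z,\bar E)$ is feasible. Let $q=E^{-1}e/\sigma$. We have
\begin{align*}
\|\bar z-z_0\|^2+\tfrac14\|e\|^2&=\tfrac12\big(\|z-z_0\|^2+\|z'-z_0\|^2\big),\\
\tr(EWE\T)&\le\tfrac12\big(\|E\|_F^2+\|E'\|_F^2\big),\\
(\det\bar E)^2&=|\det E|\,|\det E'|\,\big(1+\tfrac14q\T W^{-1}q\big).
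\end{align*}
Together with $\Psi\le\Psi(\bar z,\bar E)$, these give
$\Psi'-\Psi\ge\ln(1+\frac14q\T W^{-1}q)$. The constraint of the cut $(g,z)$ reads
$\|WE\T g\|\le-\ip{WE\T g}{W^{-1}q}$, so $\|W^{-1}q\|\ge1$. Therefore
$q\T W^{-1}q=(W^{-1}q)\T W(W^{-1}q)\ge1/2$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:budget}]
Take $E=(I+\sigma^2S)^{-1/2}$. Then
$\sigma^2Eg_jg_j\T E\preceq s_j^2\sigma^2ESE\preceq s_j^2I$. So
$\sigma\|Eg_j\|\le s_j$, and $(z^*,E)$ is feasible. Its objective value is at most
the stated bound because $\|E\|_F^2\le D$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:half}}
\label{apd:half}
The function $\psi$ is nondecreasing, and both $\ln\psi$ and $\ln(1-\psi)$ are
$1$-Lipschitz. Let $\hat p=\lfloor kp\rfloor/k$, so that $\hat y=\psi(\hat p)$.
Whenever $|t-\hat p_i|\le1$, it follows that
\begin{equation}
\label{eq:stable}
\psi(t)\le3\hat y_i,\qquad1-\psi(t)\le3(1-\hat y_i),\qquad
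|\psi(t)-\hat y_i|\le2\omega_i|t-\hat p_i| .
\end{equation}
For the current $\hat y$ and any $x$, define
\[
B(x)=\avg\big[u(x)_+-\hat y\,u(x)\big]=f(x)-v-L(\hat y,x).
\]
The $i$-th term of this mean is $(1-\hat y_i)|u_i(x)|$ if $u_i(x)\ge0$, and
$\hat y_i|u_i(x)|$ otherwise. Hence, in a round without a coarse cut,
\begin{equation}
\label{eq:B}
\avg[\omega|u(x)|]\le B(x)\quad\text{for all }x,\qquad B(z)\le k\gamma+\Lambda .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:h}]
Let $t_i=\lfloor p_i-\vartheta\rfloor+\vartheta$. Both $t_i$ and $\hat p_i$ lie in
$(p_i-1,p_i]$.

(a) By~\eqref{eq:stable},
$-\hat y_i\le-\psi(t_i)/3\le h_i\le(1-\psi(t_i))/3\le1-\hat y_i$. Since
$\psi_\vartheta$ is nondecreasing, $h_iu_i\ge0$.

(b) Let $|u_i|\ge\Theta/k$. Then the two rounded arguments in the definition of
$h_i$ differ by at least $1$. Suppose that $|p_i|\le\lambda-2$. The interval
$[t_i-1,t_i+1]$ then lies in $[-\lambda,\lambda]$ and within distance $2$ of
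$\hat p_i$. Inside it, $\psi'=\psi(1-\psi)\ge\omega_i/(2e^2)$. So
$|h_i|\ge\omega_i/(6e^2)$, and $\omega_i|u_i|\le45h_iu_i$. If instead
$|p_i|>\lambda-2$, then $\omega_i|u_i|\le e^{3-\lambda}M\le21\gamma$. Averaging
over $i$ and using (a) proves (b).

(c) Let $r=k|u_i|/\Theta$. The function $\psi_\vartheta$ jumps by
$\psi(t)-\psi(t-1)$ at each $t\in\vartheta+\mathbb Z$. For $u_i\ge0$, this
and~\eqref{eq:stable} give
\[
\Exp|h_i|=\frac13\int_{p_i}^{p_i+r}\big(\psi(t)-\psi(t-1)\big)\,dt
\le\frac r3\big(1-\psi(p_i-1)\big)\le r(1-\hat y_i).
\]
For $u_i<0$, the integral is over $[p_i-r,p_i]$, and
$\Exp|h_i|\le r\psi(p_i)/3\le r\hat y_i$. Since $|h_i|\le1$, we obtain
from~\eqref{eq:B} that
\[
\Exp\avg[h^2]\le\frac k\Theta B(z)\le\frac{k^2}{\Theta}(\gamma+\Lambda)
\le\frac{k^2}{\Theta\gamma}(\gamma+\Lambda)^2=k^{10}(\gamma+\Lambda)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:correct}]
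Consider a round that accepts $z$. Write $u=u(z)$, and define $y^+$
by~\eqref{eq:yplus} with the value of $X$ before the update. We first show that
\begin{equation}
\label{eq:accept}
L(y^+,z)\le8\gamma .
\end{equation}
Acceptance means that $L(\hat y,z)+\avg[hu]\le\gamma+\Lambda$. Since
$\avg[hu]\ge0$, the definition of $\Lambda$ gives
\begin{equation}
\label{eq:two}
L(\hat y,z)\le\gamma-\Lambda,\qquad\avg[hu]\le\gamma+2\Lambda .
\end{equation}
Let $\zeta=|u(z)-u(\tilde z)|/\Theta$. Its entries are at most $1/360$. The sum
$X$ has not changed since the anchor was set, so the argument of $y_i^+$ is
within $1/k+\zeta_i$ of $\hat p_i$. By~\eqref{eq:stable}, \eqref{eq:B}
and~\eqref{eq:two},
\begin{equation}
\label{eq:error}
L(y^+,z)\le\gamma-\Lambda+\frac2k(k\gamma+\Lambda)+2\avg[\omega|u|\zeta].
\end{equation}
If the anchor was set in this round, then $\zeta=0$ and~\eqref{eq:accept} follows.

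Otherwise, the round that set the anchor ended with a fine cut. In that round
$f(\tilde z)-v\le k\gamma$ and $L(\hat y,\tilde z)>0$, so
$B(\tilde z)\le k\gamma$. By~\eqref{eq:B},
$\avg[\omega\zeta]\le(2k\gamma+\Lambda)/\Theta$. We split the indices according
to whether $|u_i|<\Theta/k$, and use Lemma~\ref{lm:h}(b) and~\eqref{eq:two}:
\[
\avg[\omega|u|\zeta]\le\frac\Theta k\avg[\omega\zeta]
+\frac{45(\gamma+2\Lambda)+21\gamma}{360}
\le\frac94\gamma+\Big(\frac1k+\frac14\Big)\Lambda .
\]
Then~\eqref{eq:error} gives $L(y^+,z)\le7.5\gamma+(4/k-1/2)\Lambda$. As $k\ge8$,
this proves~\eqref{eq:accept}.

Now let $\phi(t)=\int_0^t\psi$. This function is convex, so each accepted point
satisfies
\[
\Theta\,\phi\big(u(X+z)/\Theta\big)-\Theta\,\phi\big(u(X)/\Theta\big)\le y^+u(z)
\]
entrywise. We average over $i$, sum over the $J$ accepted points and divide by
$J$. Since $\Theta=J\gamma$, inequality~\eqref{eq:accept} yields
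\[
\ip c{\bar z}+\gamma\avg\big[\phi(u(\bar z)/\gamma)\big]\le v+8\gamma .
\]
Finally, $|\psi(t)-\mathbf 1[t>0]|\le e^{-|t|}+e^{-\lambda}$, so
$\phi(t)\ge t_+-1-e^{-\lambda}|t|$. By convexity $\bar z\in\calZ$, and thus
$|u_i(\bar z)|\le M$. We conclude that
$f(\bar z)\le v+8\gamma+\gamma+e^{-\lambda}M=v+10\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:count}]
Stop the algorithm after $N=1600k^5$ rounds if it has not returned. Let $K$ be
the number of anchors and $\Psi$ the final potential.

Assign $s_j=k\gamma$ to a coarse cut and $s_j=\gamma+\Lambda$ to a fine cut.
By~\eqref{eq:valid} and Lemma~\ref{lm:h}(a), every cut has
$\ip{g_j}{z_j-z^*}\ge s_j\ge\gamma$. Write
\[
g_j=r_j+q_j,\qquad q_j=\frac1n\sum_ih^{(j)}_ia_i ,
\]
where $(r_j,h^{(j)})=(c,y)$ for a coarse cut and $(r_j,h^{(j)})=(g(\hat y),h)$ for
a fine cut. The $r_j$ belong to a set $\mathcal R$ of at most $K+1$ vectors, each
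of norm at most $2$. Define
\[
V=\sum_j\frac{\avg[(h^{(j)})^2]}{s_j^2},\qquad
S=\frac2{\gamma^2}\sum_{r\in\mathcal R}rr\T+2YY\T,
\]
where $Y$ has the columns $q_j/s_j$. Then
$g_jg_j\T\preceq2r_jr_j\T+2q_jq_j\T\preceq s_j^2S$. So Lemma~\ref{lm:budget}
applies. It applies to every initial part of the run in the same way, so the
center always exists.

The matrix $Y$ is the product of the matrix with columns $a_i/\sqrt n$ and the
matrix with columns $h^{(j)}/(s_j\sqrt n)$. Their Frobenius norms are at most $1$
and $\sqrt V$. Hence the singular values of $Y$ sum to at most $\sqrt V$. Since
$\ln(1+t^2)\le t$ for $t\ge0$, we get
$\ln\det(I+2\sigma^2YY\T)\le\sigma\sqrt{2V}$. The map $S\mapsto\ln\det(I+S)$ is
subadditive on positive semidefinite matrices. Thus Lemma~\ref{lm:budget} gives
\begin{equation}
\label{eq:psi}
\Psi\le\frac{k^5}2+\frac{K+1}2\ln(1+8k^7)+\sqrt{V/k^5}.
\end{equation}

Next we bound $K$. At most $J$ anchors are set because there is none. Any other
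anchor is at distance more than $\Theta/360$ from the previous one. By
Lemma~\ref{lm:progress}(a), the potential grows between the two by at least
$\Theta^2/(720\sigma)^2=k/720^2$. Hence
\begin{equation}
\label{eq:K}
K\le k^4+720^2\,\Psi/k .
\end{equation}
If $k_0$ is large enough, the middle term of~\eqref{eq:psi} is therefore at most
$(k^5+\Psi)/2$. It follows that $\Psi\le2k^5+2\sqrt{V/k^5}$.

A coarse cut adds at most $(k\gamma)^{-2}=k^{10}$ to $V$. By Lemma~\ref{lm:h}(c),
any other round adds at most $k^{10}$ in expectation, given the past. So
$V\le4Nk^{10}$ with probability at least $3/4$. In that case $\Psi\le162k^5$.
Every round adds a cut or accepts a point. By Lemma~\ref{lm:progress}(b), there
are at most $9\Psi+J<N$ rounds, so the algorithm has returned. By~\eqref{eq:K} we
have $K=O(k^4)$, and the number of queries is
$O(N\lambda+Kk\lambda)=O(k^5\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}
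\label{apd:main}

\topic{Rescaling} Consider a refinement $(w_0,R,\delta)$. By bisection on the
counts, $O(\log(2/R))$ halfspace queries give $\rho_1^0,\rho_2^0\in[-1,1]$ within
$R$ of $\rho_1(w_0),\rho_2(w_0)$. By Lemma~\ref{lm:hinge}, the point
$(w^*,\rho_1(w^*),\rho_2(w^*))$ is within $3R$ of $(w_0,\rho_1^0,\rho_2^0)$. Put
\[
z=\frac{(w,\rho_1,\rho_2)}{3R},\qquad z_0=\frac{(w_0,\rho_1^0,\rho_2^0)}{3R},\qquad
\calZ=\{z:\|z-z_0\|\le1,\ \|w\|\le1\},
\]
and $M=2/R$. Let $a_i=(-x_i,1,0)/\sqrt2$ for $x_i\in\calP$, let
$a_i=(x_i,0,1)/\sqrt2$ for $x_i\in\calQ$, and let $c=-(0,1,1)/(\sqrt2\kappa)$.
This is an instance of~\eqref{eq:f} with
\[
\Gamma(w,\rho_1,\rho_2)=-3\sqrt2R\kappa\,f(z),
\]
and each of its queries is answered by one halfspace query per class. The maximum
of $\Gamma$ over $\calZ$ is $\Delta$. Take the smallest $k>k_0$ with
$33\sqrt2R\kappa\gamma\le\delta$. Any $z\in\calZ$ with
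$f(z)\le\min_\calZ f+11\gamma$ then solves the refinement, with
$\ell=\Gamma(w,\rho_1,\rho_2)$.

\topic{The Target Value} Since $f$ is $2$-Lipschitz, its minimum lies in
$[v_1,v_2]=[f(z_0)-2,f(z_0)]$. We test the midpoint $v$ by running
Algorithm~\ref{alg:half} several times. A run is abandoned if it exceeds the
query bound of Lemma~\ref{lm:count}, produces a zero cut vector, or
makes~\eqref{eq:center} infeasible. If some run returns, we set $v_2=v$.
Otherwise we set $v_1=v$. By Lemma~\ref{lm:correct}, we always hold a point with
$f\le v_2+10\gamma$. We stop when $v_2-v_1\le\gamma$.

In the $j$-th test of the whole computation we use $2+\lceil\log_2j\rceil$ runs.
By Lemma~\ref{lm:count}, the probability that some test raises $v_1$ above the
minimum is at most $\sum_j1/(16j^2)<1/3$. If none does, every refinement is
correct and takes $\tilde O((\kappa R/\delta)^{5/6})$ queries.
Lemma~\ref{lm:restart} gives the randomized bound.

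\topic{The Deterministic Version} In Algorithm~\ref{alg:half}, always take $h=0$
and replace the radius $\Theta/360$ by $\Theta/k$. Use the parameters
\[
\gamma=k^{-8},\qquad J=k^6,\qquad\Theta=J\gamma=k^{-2},\qquad\sigma^2=k^{-7}.
\]
Now $\zeta_i\le1/k$. So~\eqref{eq:B} and~\eqref{eq:error} give
$L(y^+,z)\le\gamma-\Lambda+4(k\gamma+\Lambda)/k\le5\gamma$, and
Lemma~\ref{lm:correct} still holds. In the proof of Lemma~\ref{lm:count}, take
$N=1600k^7$. Only coarse cuts contribute to $V$, so $V\le Nk^{14}$ always.
Inequalities~\eqref{eq:psi} and~\eqref{eq:K} become
\[
\Psi\le\frac{k^7}2+\frac{K+1}2\ln(1+8k^9)+\sqrt{V/k^7},\qquad K\le k^6+4\Psi/k .
\]
As before, $\Psi\le82k^7$, there are fewer than $N$ rounds, and $K=O(k^6)$. So one
run with $O(k^7\lambda)=O(\gamma^{-7/8}\lambda)$ queries suffices for each test.
Lemma~\ref{lm:restart} gives the deterministic bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}
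\label{apd:lower}
Call a matrix \emph{Gaussian} if its entries are independent standard normal
variables, and write $s_{\min}$ for the least singular value.
Edelman~\cite{Edelman} proved that an $m\times m$ Gaussian matrix $G$ satisfies
\begin{equation}
\label{eq:edelman}
\lim_{m\to\infty}\Pr\big[s_{\min}(G)\le t/\sqrt m\big]=1-e^{-t-t^2/2}
\qquad\text{for every }t>0 .
\end{equation}
We also need a two-sided version of the reduction in~\cite{BHSW}.

\begin{lemma}
\label{lm:deflate}
Suppose that an algorithm makes $j<m$ adaptive products with $G$ or $G\T$. There
is a Gaussian matrix $G'$ of order $m-j$, independent of the algorithm's coins
and answers, such that $s_{\min}(G)\le s_{\min}(G')$ almost surely.
\end{lemma}
\begin{proof}
We maintain known orthonormal bases in which all entries of $G$ are revealed,
except for a square block $G'$ that is Gaussian given the past. Initially $G'=G$.
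To answer a product with $G$, it suffices to know $G'x$ for one known unit vector
$x$. Rotate the columns of $G'$ so that $x=e_1$, and reveal the first column.
Then rotate the rows so that this column is a multiple of $e_1$, and reveal the
first row. The block now has the form
$\left(\begin{smallmatrix}*&*\\0&G''\end{smallmatrix}\right)$. By rotation
invariance, $G''$ is Gaussian given everything revealed. Its inverse is a block
of the inverse of $G'$, so $s_{\min}(G')\le s_{\min}(G'')$. We continue with
$G''$. Products with $G\T$ are symmetric.
\end{proof}

\topic{The Instance} Let $\theta=10^{-3}$, and let $m$ be the largest even integer
with $\theta^2/(36m^3)\ge4\e\beta_0$. Then $m$ is large and has order
$(\e\beta_0)^{-1/3}$. Let $\mathcal S$ be a $4$-wise independent multiset of
$O(m^2)$ vectors in $\{\pm1\}^m$~\cite{ABI}. By adding the negatives, we make it
symmetric. Let $\nu=2/|\mathcal S|$.

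The support function of the reduced polytope $\mathcal S_\nu$ at $y$ is the mean
of the larger half of the numbers $s\T y$. By symmetry it equals $\Exp_s|s\T y|$.
We have $\Exp_s(s\T y)^2=\|y\|^2$ and $\Exp_s(s\T y)^4\le3\|y\|^4$, so by
H\"older's inequality this value lies in $[\|y\|/\sqrt3,\|y\|]$. Thus
$\mathcal S_\nu$ lies between the centered balls of radii $1/\sqrt3$ and $1$.

Let $G$ be Gaussian of order $m$, let $\xi\sim N(0,I_m)$ be independent of $G$,
and put $c=\xi/(210m^{3/2})$. Define
\[
\calP=\Big\{\Big(\frac{G\T s}{6m}-c,\ \sqrt{\beta_0}\Big):s\in\mathcal S\Big\}
\subset\R^{m+1},
\]
and let $\calQ$ consist of $|\mathcal S|$ copies of the origin. Then $\kappa=4$.
With probability $1-o(1)$ we have $\|G\|_{\rm op}\le3\sqrt m$ and
$\|\xi\|\le2\sqrt m$, and then all points lie in the unit ball. Moreover
$\Delta^2=\beta_0+r^2$, where $r$ is the distance from $c$ to
$G\T\mathcal S_\nu/(6m)$. We use two facts about $r$.
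\begin{enumerate}
\item[(i)] $\Pr[r=0]\ge0.9$. Indeed, $\|\xi\|/\|(G\T)^{-1}\xi\|$ is distributed as
the distance from one column of $G$ to the span of the others, that is, as
$|N(0,1)|$. So $\|(G\T)^{-1}\xi\|\le20\sqrt m$ with probability at least $0.9$.
In that case $6m\|(G\T)^{-1}c\|\le4/7<1/\sqrt3$.
\item[(ii)] Let $x$ be a unit vector, depending only on $G$, with
$\|Gx\|=s_{\min}(G)$. If $s_{\min}(G)\le\theta/\sqrt m$ and
$|\xi\T x|\ge70\theta$, then
$r\ge|c\T x|-\|Gx\|/(6m)\ge\theta/(6m^{3/2})$. Hence
$(1-\e)^2\Delta^2\ge(1-\e)^2(1+4\e)\beta_0>\beta_0$.
\end{enumerate}

\topic{The Contradiction} Given $\xi$, a query to either oracle can be answered
with two products. One product with $G$ gives all scores, and one product with
$G\T$ gives the required weighted sum. Run the algorithm ten times independently,
stopping each run after $N$ queries. Replace any output that is missing or
outside the unit ball by $0$. Find the margin of each output with one more vertex
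query. Suppose that $20(N+1)\le m/2$, and add dummy products to make exactly
$m/2$.

Let $\mathcal E$ be the event that all ten margins are at most $\sqrt{\beta_0}$.
By (i), $\Pr[\mathcal E]\ge0.9$. Let $\mathcal F$ be the event that
$s_{\min}(G')\le\theta/\sqrt m$, where $G'$ is the matrix of order $m/2$ from
Lemma~\ref{lm:deflate}. It is independent of $\mathcal E$, and
$\Pr[\mathcal F]\ge\theta/2$ by~\eqref{eq:edelman}. So
\[
\Pr[\mathcal E\cap\mathcal F]\ge4.5\cdot10^{-4}.
\]
On the other hand, $\mathcal F$ implies $s_{\min}(G)\le\theta/\sqrt m$, which has
probability at most $2\theta$ by~\eqref{eq:edelman}. By (ii), if
$\mathcal E\cap\mathcal F$ occurs, then either $|\xi\T x|<70\theta$, or some point
lies outside the unit ball, or all ten runs fail on a valid instance. Given $G$,
the first of these has probability at most $70\theta$. Therefore
\[
\Pr[\mathcal E\cap\mathcal F]\le140\,\theta^2+o(1)+3^{-10}<2\cdot10^{-4}.
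\]
This contradiction shows that $N>m/40-1$, which proves the theorem. \qed

\end{document}
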